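\documentclass[journal,onecolumn,12pt]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}

\def\cE{\mathcal{E}}
\def\cX{\mathcal{X}}
\def\cZ{\mathcal{Z}}
\def\cW{\mathcal{W}}
\def\cP{\mathcal{P}}
\def\P{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ul}{\underline{\lambda}}

\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{A short proof of the belief representation of directed information on the MAC with feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider fixed-length transmission of two independent uniform messages over a finite-alphabet discrete memoryless multiple access channel (DM-MAC) with noiseless feedback. Anastasopoulos and Pradhan showed that deterministic encoders driven by the receiver's posterior belief minimize the error probability. They also showed that, for such encoders, the terms of Kramer's capacity expression are expected rewards of a controlled Markov process made up of this belief and two private beliefs. We give a short, self-contained proof of these results. It rests on the observation that, given all channel inputs and outputs, the message pair is uniform on a product set.

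The same observation shows that the rewards can be written without the private beliefs. As a consequence, for each block length $n$, the optimal weighted sum of the $n$-letter directed informations is the limit, as both message sets grow, of the value of a dynamic program on the receiver's belief alone.
\end{abstract}

\section{Introduction}

In sequential active hypothesis testing, which goes back to Chernoff~\cite{Ch59}, each experiment is chosen in the light of the earlier outcomes. Coding for a multiple access channel (MAC) with feedback is a decentralized version of this problem: the hypothesis is a pair of messages, and each of the two agents running the experiment knows only one of them. The fundamental limit of this system is the feedback capacity region, which Kramer~\cite{Kr98,Kr03} expressed through multi-letter directed information.

Anastasopoulos and Pradhan~\cite{AnPr20} connected decentralized sequential active hypothesis testing (DSAHT) with Kramer's expression in three theorems. The first uses the common information method of~\cite{NaMaTe13} to turn the minimization of the error probability into a Markov decision process (MDP) on the receiver's belief. The second, which we regard as their main theorem, writes each term of the capacity expression as the mean of a time-invariant function of the current action, the receiver's belief and two private beliefs. The third says that the three beliefs form a controlled Markov process. Vasal~\cite{Va22} later built a dynamic program on the second theorem, quoting it without proof. We know of no proof of it other than the original one.

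In the first part of this paper we record that a code, conditioned on its past, is a single channel use with a new prior. The first theorem follows by the usual backward induction on beliefs~\cite{As65,SmSo73}. We include it for completeness and claim no novelty for this step.

In the second part we prove the other two theorems, with the same reward functions and transition law as in~\cite{AnPr20}, for all deterministic feedback encoders. The original proof factors the posterior by induction on time, derives the induced input distributions, and then expands three conditional entropies separately. Our proof uses none of these steps. It identifies the law of the messages under three conditionings, and reads both theorems from these laws. The one fact needed about the code is that the messages consistent with a transcript form a rectangle, an idea borrowed from communication complexity~\cite{Ya79,KuNi97}.

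A final subsection, on which those proofs do not depend, removes the private beliefs from the rewards. It then justifies, at every block length and with the message sizes allowed to grow, the restriction of the capacity expression to belief-based encoders that is asserted in~\cite{AnPr20}. A reduction to the receiver's belief was stated earlier in~\cite{Va22}, and we compare the arguments there. Passing between code trees and channel inputs, as we do in that subsection, is an idea of Kramer~\cite{Kr98,Kr03}; see also~\cite{PeWeCh09}.

Our notation follows~\cite{AnPr20}. Capital letters are random variables and lower-case letters are their values, $Z_{1:t}=(Z_1,\ldots,Z_t)$, and $\cP(\cW)$ is the set of distributions on $\cW$. A symbol without its user index stands for the pair, as in $X_t=(X^1_t,X^2_t)$. We condition only on events of positive probability.

\section{Channel Model}

The channel $Q(z|x^1,x^2)$ has finite alphabets $\cX^1,\cX^2,\cZ$. The message pair $W=(W^1,W^2)$ is uniform on $\cW=\cW^1\times\cW^2$, where $|\cW^i|=M^i$. At times $t=1,\ldots,n$, user $i$ sends $X^i_t=f^i_t(W^i,Z_{1:t-1})$. The receiver then estimates $W$ from $Z_{1:n}$.

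Let $\cE$ be the finite set of pairs $e=(e^1,e^2)$ of maps $e^i:\cW^i\to\cX^i$, and write $e(w)=(e^1(w^1),e^2(w^2))$. Setting $E^i_t=f^i_t(\cdot,Z_{1:t-1})$, we may describe the encoders by a \emph{policy} $\phi$, with
\begin{equation}
E_t=\phi_t[Z_{1:t-1}]\in\cE,\qquad X_t=E_t(W).
\end{equation}
Note that $X^i_{1:t}$ is a function of $(W^i,Z_{1:t-1})$. As usual, memorylessness means
\begin{equation}\label{eq:channel}
\P(Z_t=z\,|\,W,Z_{1:t-1})=Q(z|X_t).
\end{equation}

For $\mu\in\cP(\cW)$ and $e\in\cE$, the \emph{experiment} $(\mu,e)$ is the single channel use
\begin{equation}
W\sim\mu,\qquad X=e(W),\qquad Z\sim Q(\cdot|X).
\end{equation}
We write $H_{\mu,e}$ and $I_{\mu,e}$ for entropy and mutual information in this experiment. Its output law and posterior are
\begin{equation}
p(z|\mu,e)=\sum_w\mu(w)Q(z|e(w)),\qquad
F(\mu,e,z)(w)=\frac{\mu(w)Q(z|e(w))}{p(z|\mu,e)}.
\end{equation}
So that all functions are defined everywhere, a conditional distribution with zero denominator is taken to be uniform. This choice affects no expectation below.

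\section{Active hypothesis testing on the MAC}

The DSAHT problem asks for the encoders and decoder of least error probability, for given $Q$, $n$, $M^1$ and $M^2$. The following lemma serves both here and in the next section.

\begin{lemma}\label{lm:restart}
Fix a policy. Let $G$ be a function of $(W,Z_{1:t-1})$ that determines $Z_{1:t-1}$, and let $\mu_G=\P(W=\cdot\,|G)$. Given $G$, the triple $(W,X_t,Z_t)$ is distributed as the experiment $(\mu_G,E_t)$.
\end{lemma}
\begin{IEEEproof}
On the event $\{G=g\}$, the action $E_t$ is a constant $e$ and $X_t=e(W)$. By~\eqref{eq:channel}, $\P(W=w,Z_t=z|G=g)=\mu_g(w)Q(z|e(w))$.
\end{IEEEproof}

The receiver's belief is $\Pi_t=\P(W=\cdot\,|Z_{1:t})$, and $\Pi_0=\pi_0$ is uniform. Lemma~\ref{lm:restart} with $G=Z_{1:t-1}$ gives, under every policy,
\begin{equation}\label{eq:filter}
\P(Z_t=z|Z_{1:t-1})=p(z|\Pi_{t-1},E_t),\qquad \Pi_t=F(\Pi_{t-1},E_t,Z_t).
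\end{equation}
Both transmitters can therefore track the belief, and any maps $\theta_t:\cP(\cW)\to\cE$ define a policy through $E_t=\theta_t[\Pi_{t-1}]$. Such policies are called \emph{structured}.

Given a real instantaneous cost $c(\pi,e)$ and a real terminal cost $d(\pi)$, set $V_{n+1}=d$ and
\begin{equation}\label{eq:dp}
V_t(\pi)=\min_{e\in\cE}\Big\{c(\pi,e)+\sum_z p(z|\pi,e)\,V_{t+1}(F(\pi,e,z))\Big\}.
\end{equation}
Let $\theta^*_t[\pi]$ be a minimizer.

\begin{theorem}[{\cite[Theorem 1]{AnPr20}}]\label{th:dp}
The belief $\Pi_t$ is a Markov process controlled by $E_t$, with a transition law that does not depend on the policy. The structured policy $\theta^*$ minimizes
\begin{equation}\label{eq:cost}
\E\Big[\sum_{t=1}^n c(\Pi_{t-1},E_t)+d(\Pi_n)\Big]
\end{equation}
over all policies, and the minimum is $V_1(\pi_0)$. The DSAHT problem is the case $c=0$, $d(\pi)=1-\max_w\pi(w)$.
\end{theorem}
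\begin{IEEEproof}
The first claim is~\eqref{eq:filter}, since $Z_{1:t-1}$ determines $(\Pi_{0:t-1},E_{1:t})$. By~\eqref{eq:filter} and~\eqref{eq:dp},
\[
\E[c(\Pi_{t-1},E_t)+V_{t+1}(\Pi_t)]\ge\E[V_t(\Pi_{t-1})],
\]
with equality under $\theta^*$. Summing over $t$ proves the second claim. Finally, the best decoder outputs a maximizer of $\Pi_n$, and errs with probability $\E[1-\max_w\Pi_n(w)]$.
\end{IEEEproof}

Private or common randomization cannot lower the error probability, because fixing the random seeds leaves a deterministic scheme.

\section{From DSAHT to the MAC feedback capacity}

\subsection{The multi-letter expression}

The capacity expression is built from the terms
\begin{subequations}\label{eq:terms}
\begin{align}
J_{1,t}&=I(X^1_t;Z_t|X^2_{1:t},Z_{1:t-1}),\\
J_{2,t}&=I(X^2_t;Z_t|X^1_{1:t},Z_{1:t-1}),\\
J_{3,t}&=I(X^1_t,X^2_t;Z_t|Z_{1:t-1}),
\end{align}
\end{subequations}
and their averages $\bar J_k=\frac1n\sum_{t=1}^nJ_{k,t}$. Let $\cP_n$ be the set of laws of the form
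\begin{equation}\label{eq:Pn}
\P(x_{1:n},z_{1:n})=\prod_{t=1}^n Q(z_t|x_t)\prod_{i=1}^2q^i_t(x^i_t|x^i_{1:t-1},z_{1:t-1}),
\end{equation}
where the $q^i_t$ are arbitrary conditional distributions. The next result explains the interest in these quantities. None of our proofs uses it.

\begin{fact}[{\cite[Theorem 5.1]{Kr98}}]
The feedback capacity region is the closed convex hull of the nonnegative pairs $(R_1,R_2)$ that satisfy $R_1\le\bar J_1$, $R_2\le\bar J_2$ and $R_1+R_2\le\bar J_3$ for some $n$ and some law in $\cP_n$.
\end{fact}

For weights $\ul\in\mathbb{R}^3_+$ we put, as in~\cite{AnPr20},
\begin{equation}
I_n(\ul)=\sum_{k=1}^3\lambda_k\bar J_k,\qquad C_n(\ul)=\sup_{\cP_n}I_n(\ul).
\end{equation}

\subsection{Beliefs induced by feedback strategies}

Fix a policy. The \emph{private belief} of user $i$ is $\hat\Pi^i_t=\P(W^i=\cdot\,|X^i_{1:t},Z_{1:t})$. It has a simple description in terms of the messages that would have produced the same inputs,
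\begin{equation}
S^i_t=\{w^i\in\cW^i:\ E^i_s(w^i)=X^i_s\text{ for all }s\le t\}.
\end{equation}
This set is a function of $(X^i_{1:t},Z_{1:t-1})$.

\begin{lemma}\label{lm:rect}
Given $(X_{1:t},Z_{1:t})$, the pair $W$ is uniform on $S^1_t\times S^2_t$. Moreover, $\hat\Pi^i_t$ is the uniform distribution on $S^i_t$.
\end{lemma}
\begin{IEEEproof}
By~\eqref{eq:channel}, with the sets evaluated at $(x_{1:t},z_{1:t})$,
\begin{equation}\label{eq:rect}
\P(w,x_{1:t},z_{1:t})=1\{w\in S^1_t\times S^2_t\}\,\frac{1}{M^1M^2}\prod_{s=1}^tQ(z_s|x_s).
\end{equation}
Only the indicator involves $w$, which proves the first claim. In particular, $W^i$ is conditionally uniform on $S^i_t$. This law does not involve the other user's inputs, so they can be dropped from the conditioning.
\end{IEEEproof}

Passing from $S^i_{t-1}$ to $S^i_t$ imposes one more constraint. Hence
\begin{equation}\label{eq:private}
\hat\Pi^i_t=\hat F^i(\hat\Pi^i_{t-1},E^i_t,X^i_t),
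\end{equation}
where $\hat F^i(\hat\pi^i,e^i,x^i)$ is $\hat\pi^i$ conditioned on $\{w^i:e^i(w^i)=x^i\}$.

We now define the objects in the main theorem. For a triple of beliefs $b=(\pi,\hat\pi^1,\hat\pi^2)$, form the priors
\begin{equation}
\mu^1(w)=\hat\pi^1(w^1)\pi(w^2|w^1),\qquad \mu^2(w)=\hat\pi^2(w^2)\pi(w^1|w^2),
\end{equation}
and let
\begin{subequations}\label{eq:i}
\begin{align}
i_1(\hat\pi^2,\pi,e)&=H_{\mu^2,e}(Z|X^2)-H_{\pi,e}(Z|X),\\
i_2(\hat\pi^1,\pi,e)&=H_{\mu^1,e}(Z|X^1)-H_{\pi,e}(Z|X),\\
i_3(\pi,e)&=H_{\pi,e}(Z)-H_{\pi,e}(Z|X).
\end{align}
\end{subequations}
Let $K(\cdot|b,e)$ be the law of
\begin{equation}\label{eq:K}
\big(F(\pi,e,Z),\ \hat F^1(\hat\pi^1,e^1,X^1),\ \hat F^2(\hat\pi^2,e^2,X^2)\big)
\end{equation}
in the experiment $(\hat\pi^1\otimes\hat\pi^2,e)$. None of these objects depends on time or on the policy. Written out as sums, they are the functions $i_k=h_k-h_0$ and the transition law of~\cite{AnPr20}.

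\begin{theorem}[{\cite[Theorems 2 and 3]{AnPr20}}]\label{th:main}
Under every policy, and for $t=1,\ldots,n$,
\begin{subequations}\label{eq:main}
\begin{align}
J_{1,t}&=\E[i_1(\hat\Pi^2_{t-1},\Pi_{t-1},E_t)],\\
J_{2,t}&=\E[i_2(\hat\Pi^1_{t-1},\Pi_{t-1},E_t)],\\
J_{3,t}&=\E[i_3(\Pi_{t-1},E_t)].
\end{align}
\end{subequations}
The process $B_t=(\Pi_t,\hat\Pi^1_t,\hat\Pi^2_t)$ starts at the triple $b_0$ of uniform distributions and satisfies
\begin{equation}\label{eq:markov}
\P(b_t|b_{0:t-1},e_{1:t})=K(b_t|b_{t-1},e_t).
\end{equation}
In particular, under a structured policy $\theta$ the expectations in~\eqref{eq:main} are taken under the law
\begin{equation}\label{eq:law}
\P(b_{0:n-1},e_{1:n})=\prod_{t=1}^n1\{e_t=\theta_t[\pi_{t-1}]\}\prod_{t=1}^{n-1}K(b_t|b_{t-1},e_t).
\end{equation}
\end{theorem}
\begin{IEEEproof}
We apply Lemma~\ref{lm:restart} with three choices of $G$:
\[
\renewcommand{\arraystretch}{1.3}
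\begin{array}{c|c|c}
 & G & \mu_G(w)\\ \hline
\text{(a)} & Z_{1:t-1} & \Pi_{t-1}(w)\\
\text{(b)} & (X^2_{1:t-1},Z_{1:t-1}) & \hat\Pi^2_{t-1}(w^2)\,\Pi_{t-1}(w^1|w^2)\\
\text{(c)} & (X_{1:t-1},Z_{1:t-1}) & \hat\Pi^1_{t-1}(w^1)\,\hat\Pi^2_{t-1}(w^2)
\end{array}
\]
Row (a) is a definition. Row (b) is the chain rule, since $(W^2,Z_{1:t-1})$ determines $X^2_{1:t-1}$. Row (c) is Lemma~\ref{lm:rect}.

Write $G_a,G_b,G_c$ for these choices. By~\eqref{eq:channel}, $H(Z_t|X_t,G)$ is the same for all three, so
\[
J_{1,t}=H(Z_t|X^2_t,G_b)-H(Z_t|X_t,G_a),\qquad
J_{3,t}=H(Z_t|G_a)-H(Z_t|X_t,G_a).
\]
By Lemma~\ref{lm:restart}, an entropy conditioned on $G$ is the mean of the corresponding entropy in the experiment $(\mu_G,E_t)$. Rows (a) and (b) thus give~\eqref{eq:main} for $J_{1,t}$ and $J_{3,t}$. Exchanging the users gives it for $J_{2,t}$.

By row (c) and the updates~\eqref{eq:filter} and~\eqref{eq:private}, the law of $B_t$ given $G_c$ is $K(\cdot|B_{t-1},E_t)$. Since $G_c$ determines $(B_{0:t-1},E_{1:t})$, this implies~\eqref{eq:markov}. The chain rule then gives~\eqref{eq:law}.
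\end{IEEEproof}

This completes the proof of the three theorems of~\cite{AnPr20}.

\subsection{Rewards without private beliefs}

The private beliefs play no role in Theorem~\ref{th:dp}, and their appearance in Theorem~\ref{th:main} is singled out in~\cite{AnPr20} as needing further study. Lemma~\ref{lm:rect} shows that they can be avoided. Define
\begin{equation}
\begin{gathered}
r_1(\pi,e)=I_{\pi,e}(W^1;Z|W^2),\qquad r_2(\pi,e)=I_{\pi,e}(W^2;Z|W^1),\\
r_3(\pi,e)=I_{\pi,e}(W;Z).
\end{gathered}
\end{equation}
Up to sign, these are the instantaneous costs that~\cite[Section III-A]{AnPr20} associates with entropy objectives for DSAHT.

\begin{theorem}\label{th:common}
Under every policy, $J_{k,t}=\E[r_k(\Pi_{t-1},E_t)]$ for $k=1,2,3$ and $t=1,\ldots,n$.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lm:rect}, the law of $W^2$ given $(X_{1:t},Z_{1:t})$ depends only on $(X^2_{1:t},Z_{1:t-1})$. Given the latter, $W^2$ is therefore independent of $Z_t$, and
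\[
H(Z_t|X^2_{1:t},Z_{1:t-1})=H(Z_t|W^2,X^2_{1:t},Z_{1:t-1})=H(Z_t|W^2,Z_{1:t-1}).
\]
Subtracting $H(Z_t|X_t)=H(Z_t|W,Z_{1:t-1})$ gives $J_{1,t}=I(W^1;Z_t|W^2,Z_{1:t-1})$, and $J_{2,t}$ is symmetric. Subtracting the same quantity from $H(Z_t|Z_{1:t-1})$ gives $J_{3,t}=I(W;Z_t|Z_{1:t-1})$. Now apply Lemma~\ref{lm:restart} with $G=Z_{1:t-1}$.
\end{IEEEproof}

The reduction in~\cite[Section IV-A]{Va22} proceeds differently, by recovering the conditional law of the private beliefs from $\Pi_t$. In general this recovery also requires the past actions. For example, suppose that $Q$ ignores its inputs and $M^2=|\cX^2|=2$. Then $\Pi_1$ is always uniform, while $\hat\Pi^2_1$ is uniform for a constant $e^2_1$ and a point mass for a bijective one. Theorem~\ref{th:common} needs no such recovery.

We can now optimize the capacity expression itself with Theorem~\ref{th:dp}. For message sizes $M=(M^1,M^2)$, let $C^M_n(\ul)$ be the maximum of $I_n(\ul)$ over all policies.

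\begin{corollary}\label{co:capacity}
Fix $n$ and $\ul\in\mathbb{R}^3_+$. For each $M$, the maximum $C^M_n(\ul)$ is attained by a structured policy. It equals $-V_1(\pi_0)/n$, where $V_1$ is given by~\eqref{eq:dp} with $c=-\sum_k\lambda_kr_k$ and $d=0$. Furthermore,
\begin{equation}
C_n(\ul)=\sup_M C^M_n(\ul)=\lim_{M^1,M^2\to\infty}C^M_n(\ul).
\end{equation}
\end{corollary}
\begin{IEEEproof}
The claims for fixed $M$ follow from Theorems~\ref{th:dp} and~\ref{th:common}.

By Lemma~\ref{lm:rect}, the inputs $X^1_t$ and $X^2_t$ are independent given $(X_{1:t-1},Z_{1:t-1})$. The conditional law of $X^i_t$ is the image of $\hat\Pi^i_{t-1}$ under $E^i_t$, which depends only on $(X^i_{1:t-1},Z_{1:t-1})$. So every policy induces a law in $\cP_n$, and $C^M_n(\ul)\le C_n(\ul)$.

For the other direction, define a \emph{table} for user $i$ to be a sequence $a=a_{1:n}$ of maps $a_t:(\cX^i)^{t-1}\times\cZ^{t-1}\to\cX^i$. There are finitely many tables. Suppose that the users draw independent tables with laws $\alpha^1,\alpha^2$ and look up their inputs in them. The resulting law is
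\begin{equation}\label{eq:tables}
\P(x_{1:n},z_{1:n})=\Big(\prod_{t=1}^nQ(z_t|x_t)\Big)\prod_{i=1}^2
\alpha^i\big\{a:\ a_t(x^i_{1:t-1},z_{1:t-1})=x^i_t\text{ for all }t\big\}.
\end{equation}
Every law~\eqref{eq:Pn} has this form: draw all entries $a_t(x^i_{1:t-1},z_{1:t-1})$ independently, each from $q^i_t(\cdot|x^i_{1:t-1},z_{1:t-1})$.

Round $\alpha^i$ to a distribution whose masses are multiples of $1/M^i$, changing each mass by at most $1/M^i$. A table with the rounded law can be chosen as a function of the uniform message $W^i$, and this defines a policy. The law~\eqref{eq:tables} is continuous in $(\alpha^1,\alpha^2)$, and $I_n(\ul)$ is continuous in the law. Hence $\liminf_{M^1,M^2\to\infty}C^M_n(\ul)$ is at least the value of $I_n(\ul)$ at any given law in $\cP_n$. Taking the supremum over $\cP_n$ finishes the proof.
\end{IEEEproof}

The growth of the message sets cannot be dispensed with. The proof of Theorem~\ref{th:common} and the chain rule give
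\[
nC^M_n(\ul)\le(\lambda_1+\lambda_3)\log M^1+(\lambda_2+\lambda_3)\log M^2,
\]
so for fixed $M$ the average reward tends to zero with $n$. Thus the state space is time-invariant for each $M$, but Corollary~\ref{co:capacity} is not a single-letter characterization of the capacity region.

\end{document}
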